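\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}
\newcommand{\col}{\textnormal{col}}
\allowdisplaybreaks

\begin{document}
\title{Barrier safeguards at a position--velocity conflict: almost-everywhere safety and a critical exponent in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collision avoidance and a velocity limit can push a pursuer in opposite directions. Existing guarantees for barrier-gradient safeguards exclude this situation by a Gram matrix or feasibility condition. This paper asks what the safeguard does when the conflict occurs. We consider an acceleration-controlled pursuer in $\mathbb{R}^n$ with a lower bound on one velocity component, and one spherical obstacle that follows a preplanned path of bounded speed. The safeguard forces grow like $s^{-q}$ in the constraint margins $s$, and all other forces are bounded and Lipschitz. For $q>2$, we prove that the initial states from which the safeguard fails have codimension at least $n-1$, for all gains and all such paths. This codimension is optimal when the obstacle can outrun the pursuer's retreat. The same bound holds for the usual reciprocal barrier, $q=2$, if the obstacle velocity is piecewise continuous or the position gain is large. In the plane the exponent is sharp. For $1\le q\le2$ and no other forces, we construct a single, sufficiently fast, vibrating obstacle path that drives an open set of initial states into the conflict at the same finite time, without observing the pursuer.
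\end{abstract}

\section{Introduction}
A pursuer in a pursuit-evasion (PE) game has to avoid moving obstacles while respecting limits on its own velocity. Control barrier functions (CBFs) \cite{ames} and their high-order versions \cite{xiao} turn these requirements into the constraints of a quadratic program (QP). When disturbances and obstacle velocities are unknown, the QP can be replaced by a safeguard, that is, a sum of barrier gradients added to the learning policy. Safeguards were introduced for safe reinforcement learning in \cite{cohen} and extended to high relative degree in \cite{wang1}.

Wang, Zhang, Xu, Wang and Guay \cite{source} recently applied a safeguard to a position constraint and a velocity constraint together. They prove safety when the Gram matrix of the two input directions is positive definite near the states where both constraints are active. For a spherical obstacle and a bound on one velocity component, as in their example, this matrix is singular when the obstacle presses the pursuer straight against its velocity limit. If the obstacle is fast enough, the QP is infeasible there too.

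Work on multiple CBFs largely aims to prevent such states. It certifies compatibility \cite{lavretsky,mousavi}, shrinks the safe set \cite{breeden}, builds controllers on the strictly feasible set \cite{mestres}, or relaxes a soft constraint \cite{mehdifar}. The behavior of the minimum-norm controller near the singular points of a single valid CBF is studied in \cite{alyaseen}. Topological obstructions show that safety from every state can be impossible \cite{kvalheim,desa}. To our knowledge, it has not been asked how many trajectories of the unmodified safeguard reach a position--velocity conflict.

Navigation functions \cite{koditschek} and collisions in celestial mechanics \cite{saari} suggest that the answer should be a set of measure zero, since a pursuer pushed by a round obstacle ought to slip off sideways. We show that this depends on the steepness of the barrier, and that the barrier $1/s$ used in \cite{source} is the borderline case.

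For one spherical obstacle, a one-sided bound on one velocity component, and safeguard forces of order $s^{-q}$, the contributions are as follows.
\begin{enumerate}
\item The safeguard can fail only at one relative position. If the obstacle can outrun the pursuer's retreat, then a straight obstacle path produces a failure set of codimension at most $n-1$ (Theorem~\ref{thm:where}).
\item For $q>2$ the failure set has codimension at least $n-1$ for every preplanned path of bounded speed. The same holds for $q=2$ with piecewise continuous obstacle velocity or a large position gain (Theorem~\ref{thm:ae}). In contrast to \cite{cohen,wang1,source}, no Gram or feasibility condition is imposed. The path need not be generic.
\item In the plane, for $1\le q\le 2$ and any gains, a sufficiently fast preplanned path makes an open set of initial states fail (Theorem~\ref{thm:open}). For $q<2$, any speed above the retreat speed suffices.
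\end{enumerate}

\emph{\textbf{Notations:}} The Euclidean norm is $\|\cdot\|$, the first coordinate vector is $e$, and $\dim$ is Hausdorff dimension. Differential relations hold for almost every time. The letters $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries and problem formulation}
\subsection{Safeguard for position and velocity constraints}
Let $x,v\in\mathbb{R}^n$, $n\ge2$, be the position and velocity of the pursuer. Let $\chi\in\mathbb{R}^m$, $m\ge0$, collect internal states such as network weights. With $z=\col(x,v,\chi)$, the closed loop is
\begin{align}\label{eq:sys}
\dot x=v,\qquad \dot v=F(t,z)+u_s,\qquad \dot\chi=\Xi(t,z).
\end{align}
The term $F$ contains the drift, the disturbance and all inputs other than the safeguard $u_s$. The evader enters through the time argument or through $\chi$.

Let $x_o(t)$ be the center of the obstacle and $r=x-x_o$. For constants $\alpha,R,V>0$, the two constraint functions are
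\begin{align}\label{eq:constraints}
\phi=r^\top v+\frac{\alpha}{2}\big(\|r\|^2-R^2\big),\qquad b=e^\top v+V.
\end{align}
Up to a constant factor, $\phi$ is the robust high-order CBF in the example of \cite{source}. The number $V$ is the largest permitted retreat speed. The safeguard is
\begin{align}\label{eq:us}
u_s=\mu_x r+\mu_v e,\quad \mu_x=K_x\phi^{-q},\quad \mu_v=K_vb^{-q},
\end{align}
with $K_x,K_v>0$ and $q\ge1$. The values $q=1,2,3$ correspond to the barriers $-\ln s$, $1/s$ and $1/s^2$.

\begin{assumption}\label{as:F}
The maps $F$ and $\Xi$ are bounded, measurable in $t$, and Lipschitz in $z$ with a constant $L$. We write $\bar F=\sup\|F\|$.
\end{assumption}

\begin{assumption}\label{as:o}
The path $x_o$ is a Lipschitz function of time with $\|\dot x_o\|\le\eta$. It is the same for all initial states.
\end{assumption}

While $\phi>0$, we have $r\neq0$ and
\begin{align}\label{eq:clear}
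\frac{d}{dt}\frac{\|r\|^2}{2}\ge\frac{\alpha}{2}\big(R^2-\|r\|^2\big)-\eta\|r\|.
\end{align}
Hence $\|r(t)\|\ge\min\{\|r(0)\|,\rho_\eta\}$, where $\rho_\eta$ is the positive zero of the right side. In this way $\phi$ enforces a clearance.

\subsection{The conflict}
Write $r=\col(-\rho,y)$, $v=\col(b-V,w)$, $x_o=\col(x_{o,1},y_o)$ and $F=\col(F_1,F_2)$, where $y,w,y_o,F_2\in\mathbb{R}^{n-1}$. Then
\begin{align}\label{eq:coords}
\dot\rho&=V-b+\dot x_{o,1},& \dot b&=\mu_v-\rho\mu_x+F_1,\notag\\
\dot y&=w-\dot y_o,& \dot w&=\mu_xy+F_2 .
\end{align}
With $G(\rho)=V\rho+\frac\alpha2(\rho^2-R^2)$, the combined margin is
\begin{align}\label{eq:H}
H:=\phi+\rho b=G(\rho)+y^\top w+\frac\alpha2\|y\|^2 .
\end{align}
Let $\rho_*\in(0,R)$ be the positive zero of $G$, and put
\begin{align*}
A=G'(\rho_*)=V+\alpha\rho_*,\qquad \theta=(\rho_*K_x/K_v)^{1/q}.
\end{align*}

We call the states with $r=-\rho_*e$ and $\phi=b=0$ the \emph{conflict}. There the input directions $r$ and $e$ are antiparallel, so their Gram matrix is singular. If moreover $w=0$ and $\dot x_o=-\eta e$, then $\dot\phi+\rho_*\dot b=A(V-\eta)$ for every input. Thus the QP is infeasible when $\eta>V$.

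Each initial state with $\phi,b>0$ has a unique maximal solution on which $\phi,b>0$. Let $[0,T)$ be its interval of existence. We say that the solution \emph{fails} if $T<\infty$, and we denote the set of failing initial states by $\mathcal F\subset\mathbb{R}^{2n+m}$.

\begin{problem}\label{pro}
Under Assumptions \ref{as:F} and \ref{as:o}, determine how large $\mathcal F$ can be. In particular, find the exponents $q$ for which $\mathcal F$ has measure zero for every obstacle path of bounded speed.
\end{problem}

\section{Solutions for the position--velocity conflict}
\subsection{Location of the failures}
We first show that the conflict is the only way to fail, and that a fast obstacle makes it unavoidable.

\begin{thm}\label{thm:where}
Suppose Assumptions \ref{as:F} and \ref{as:o} hold and $q\ge1$.
\begin{enumerate}
\item[(i)] Along a failing solution, $v$ is bounded, and $r\to-\rho_*e$, $\phi\to0$ and $b\to0$ as $t\to T$.
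\item[(ii)] If $\eta\le V$, no solution with $\|r(0)\|>\rho_*$ fails.
\item[(iii)] If $\eta>V$, there is an obstacle path with piecewise constant velocity for which the failing initial states with $\|r(0)\|\ge2R$ have dimension at least $n+1+m$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:where}.
\end{proof}

\begin{remark}
Part (iii) is a degree argument, related in spirit to \cite{koditschek,kvalheim}. It applies to any controller whose solutions depend continuously on the initial state, if failure means that the solution ceases to exist or violates a constraint. No such controller has a failure set of smaller dimension on this path.
\end{remark}

\subsection{Almost-everywhere safety}
A steep safeguard attains this lower bound, although it knows neither $F$ nor $\dot x_o$.

\begin{thm}\label{thm:ae}
Suppose Assumptions \ref{as:F} and \ref{as:o} hold, together with one of the following conditions:
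\begin{enumerate}
\item[(a)] $q>2$;
\item[(b)] $q=2$ and $\dot x_o$ has a left limit at every time;
\item[(c)] $q=2$ and $K_x\ge\max\{K_v,K^*\}$, where $K^*$ depends only on $\eta,V,\alpha$ and $R$.
\end{enumerate}
Then $\mathcal F$ is covered by countably many Lipschitz images of subsets of $\mathbb{R}^{n+1+m}$. In particular, $\dim\mathcal F\le n+1+m$, and from almost every initial state $\phi>0$ and $b>0$ for all $t\ge0$.
\end{thm}
\begin{proof}
See Appendix \ref{app:ae}.
\end{proof}

\begin{remark}\label{rem:cutoff}
Suppose $F$ and $\Xi$ satisfy Assumption \ref{as:F} only on bounded sets of states. By a cutoff and a countable union, Theorem \ref{thm:ae} still applies to the failing solutions that remain bounded. Boundedness is also assumed in the safety theorem of \cite{source}. Lipschitz learning laws and a $\tanh$ sliding term with constant gain are therefore covered. The switching adaptation of the sliding gain in \cite{source} is not.
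\end{remark}

\subsection{Failure on an open set}
The restrictions on $q$ in Theorem \ref{thm:ae} cannot be dropped.

\begin{thm}\label{thm:open}
Let $n=2$, $m=0$, $F=0$ and $K_x,K_v>0$. Suppose that either $1\le q<2$ and $\eta>V$, or $q=2$ and
\begin{align}\label{eq:speed}
\eta>V+C^*\Big(\sqrt\Lambda+\frac{\Lambda}{A}\Big),\quad \Lambda=\sqrt{K_x}+\sqrt{\rho_*K_v},
\end{align}
where $C^*$ is an absolute constant. Then there are a path satisfying Assumption \ref{as:o}, a finite time $T$, and a neighborhood of a state with $v=0$ and $\|r\|>R$, such that every solution starting in this neighborhood fails at time $T$. The input $u_s$ is unbounded along each of these solutions.
\end{thm}
\begin{proof}
See Appendix \ref{app:open}.
\end{proof}

Theorems \ref{thm:ae} and \ref{thm:open} together give the exponent asked for in Problem \ref{pro} when $n=2$.

\begin{corollary}
Let $n=2$ and $q\ge1$, and fix $V,\alpha,R,K_x,K_v$. The set $\mathcal F$ has measure zero for all $F,\Xi$ as in Assumption \ref{as:F} and all Lipschitz obstacle paths if and only if $q>2$.
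\end{corollary}

\begin{remark}
The exponent can be understood by scaling. At distance $\ell$ from the conflict, the lateral force has order $\ell^{1-q}$ and acts for a time of order $\ell$. For $q>2$ the impulse $\ell^{2-q}$ ejects every pursuer that is not almost exactly on the axis. For $q\le2$ the obstacle can keep up with the impulse. It can then stabilize the lateral motion by vibrating, as in Kapitza's pendulum and vibrational control \cite{kapitza,meerkov}. Vibration alone does not remove the error in the distance $\rho$. The path in Theorem \ref{thm:open} copies that error into the lateral position, reverses its sign, and lets it grow until it cancels the original error.
\end{remark}

\begin{remark}
Failure means that the invariance property of \cite{source} is lost and the safeguard becomes undefined. It happens at distance $\rho_*$ and is not a physical contact. The path in Theorem \ref{thm:open} has unbounded acceleration, which the obstacle model of \cite{source} permits. We do not estimate the size of the neighborhood.
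\end{remark}

\section{Example}
The planar robot of \cite{source} has $V=20$, $\alpha=49.75$, $\alpha R^2=1250+\eta^2$ and $q=2$. Its Gram matrix is singular at the conflict. Even so, Theorem \ref{thm:where} shows that, under Assumption \ref{as:F}, no solution with $\|r(0)\|>\rho_*$ fails when $\eta\le20$. For a faster obstacle with piecewise continuous velocity, almost every initial state is safe by Theorem \ref{thm:ae}(b).

In this design $R$ grows with $\eta$, and $\Lambda=O(\sqrt\eta)$ for fixed gains. Hence \eqref{eq:speed} holds for large $\eta$. Building the correct speed bound into the CBF therefore does not prevent Theorem \ref{thm:open} from applying when $F=0$. Replacing the barrier $1/s$ by $1/s^2$ gives almost-everywhere safety at every speed.

\section{Conclusion}
For one spherical obstacle on a preplanned path and one bounded velocity component, a safeguard with $q>2$ passes a position--velocity conflict from all initial states outside a set of optimal dimension. In the plane, safeguards with $1\le q\le2$ can fail on an open set. Theorem \ref{thm:open} for $n\ge3$, and the exact critical gain at $q=2$, remain open.

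\appendices
\section{Proof of Theorem \ref{thm:where}}\label{app:where}
In Steps 1--3 we fix a failing solution.

\textbf{Step 1: $r$ cannot stay at a positive distance from $\Sigma=\{-\rho e:0\le\rho\le\rho_*\}$ near $T$.} Suppose it does. For each $r\notin\Sigma$ some velocity satisfies $\phi,b>0$, and $v=0$ does so for $\|r\|>R$. Both functions are affine in $v$. A partition of unity therefore gives a smooth choice $v^*(r)$ of such velocities that vanishes for $\|r\|\ge3R$. Along the solution near $T$, $v^*$ and its Jacobian are bounded, and its margins $\phi^*,b^*$ are at least $c$. Since $q\ge1$,
\begin{align*}
(v-v^*)^\top u_s=\mu_x(\phi-\phi^*)+\mu_v(b-b^*)\le C.
\end{align*}
Thus $\frac{d}{dt}\|v-v^*\|^2\le C(1+\|v-v^*\|^2)$. So $v$ is bounded, and $r$ has a limit $r_T\notin\Sigma$.

Let $B=B_x(\phi)+B_v(b)$, where $B_x'=-\mu_x$ and $B_v'=-\mu_v$. Then $\dot B\le-\|u_s\|^2+C(\mu_x+\mu_v)$. If $r_T$ is not a negative multiple of $e$, then $\|u_s\|\ge c(\mu_x+\mu_v)$ near $T$. Otherwise $H$ has a positive limit by \eqref{eq:H}. In that case $\min\{\mu_x,\mu_v\}$ is bounded, and $\|u_s\|\ge c(\mu_x+\mu_v)-C$. In both cases $\dot B\le C$. Hence $\phi$ and $b$ stay away from zero and the solution extends beyond $T$, a contradiction.

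\textbf{Step 2: lateral motion.} The function $\langle y\rangle=\sqrt{1+\|y\|^2}$ has a Hessian $0\preceq D\preceq I$. Therefore
\begin{align*}
\frac{d}{dt}\frac{w^\top y}{\langle y\rangle}\ge-\bar F+w^\top D(w-\dot y_o)\ge-\bar F-\frac{\eta^2}{4}.
\end{align*}
It follows that $\frac d{dt}\langle y\rangle$ is bounded below, so $\|y\|$ has a limit in $[0,\infty]$. By Step 1, $y\to0$.

\begin{lemma}\label{lm:w}
Suppose $\|\dot y_o-w_o\|\le\eta'$ near $T$ for a constant vector $w_o$. Then $w$ is bounded, and either $w$ converges or $\limsup_{t\to T}\|w-w_o\|\le\eta'$.
\end{lemma}
\begin{proof}
Fix $\delta>0$, and put $a=\|w-w_o\|$ and $\psi=y^\top(w-w_o)/a$. At times close to $T$ with $a>\eta'+\delta$, \eqref{eq:coords} gives
\begin{align*}
|\dot a-\mu_x\psi|\le\bar F,\qquad \dot\psi\ge a-\eta'-\bar F\|y\|/a\ge\delta/2 .
\end{align*}
Suppose $a\ge\eta'+2\delta$ and $\psi\ge0$ at such a time, with $\bar F(T-t)<\delta$. Then $a>\eta'+\delta$ and $\dot\psi\ge\delta/2$ persist up to $T$. This contradicts $|\psi|\le\|y\|\to0$. Hence $\max\{a,\eta'+2\delta\}-\bar Ft$ is nonincreasing near $T$, and $w$ is bounded.

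If $\limsup a>\eta'+2\delta$, then $a>\eta'+2\delta$ near $T$. Integrating $\dot\psi$ gives $\psi\le-\delta(T-t)/2\le-c\|y\|$, because $y$ is Lipschitz and tends to zero. The equation for $a$ now shows that $\mu_x\|y\|$ is integrable, so $w$ converges. As $\delta$ is arbitrary, the lemma follows.
\end{proof}

\textbf{Step 3: longitudinal motion.} Lemma \ref{lm:w} with $w_o=0$ and $\eta'=\eta$ shows that $w$ is bounded. By \eqref{eq:clear}, $|\rho|\ge c$ near $T$, and by Step 1, $\rho>0$ there. Since $\dot\rho\le V+\eta$, $\rho$ has a finite limit $\rho_T$. Now $0<H\to G(\rho_T)$ gives $\rho_T\ge\rho_*$, and Step 1 forces equality. Thus $\phi+\rho b\to0$, which proves (i).

\textbf{Step 4: parts (ii) and (iii).} If $\eta\le V$, the right side of \eqref{eq:clear} is at least $-G(\|r\|)$. By comparison, $\|r\|$ cannot reach $\rho_*$ from above in finite time. So (ii) follows from (i).

For (iii), let $\dot x_o=-\eta e$ until $t_1=4R/(\eta-V)$, and let $\dot x_o=0$ afterwards. Fix $R_1\in[2R,3R]$, a small $v(0)$ and any $\chi(0)$, and let $r(0)$ range over the sphere of radius $R_1$. Suppose that none of these states fails. Then $r(t)/\|r(t)\|$, $0\le t\le t_1$, is a homotopy that starts at a map of degree one. It ends in a hemisphere, because $e^\top\dot r>\eta-V$. This is impossible. Hence the Lipschitz map $z(0)\mapsto(\|r(0)\|,v(0),\chi(0))$ sends the failing states with $\|r(0)\|\ge 2R$ onto a set with interior in $\mathbb{R}^{n+1+m}$. \hfill$\blacksquare$

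\section{Proof of Theorem \ref{thm:ae}}\label{app:ae}
We first treat solutions that stay in a narrow tube around the axis, using the classical method of invariant cones \cite{katok}. We then show that every failing solution ends in such a tube.

\begin{lemma}\label{lm:cone}
Let $q\ge2$ and $N\ge1$. There are $\epsilon_N>0$, depending only on $N,q,\eta,V,\alpha,R$, and $\delta_N>0$ with the following property. Given $t_0$, consider the solutions that fail at some $T\in(t_0,t_0+\delta_N]$ and satisfy, on $[t_0,T)$,
\begin{align}
&\|w\|\le N,\qquad H\le N\phi,\qquad \mu_x\|y\|^2\le N,\label{eq:t1}\\
&\|y\|\le\epsilon_N\phi,\qquad H+|\rho-\rho_*|\le\delta_N.\label{eq:t2}
\end{align}
Their values $z(t_0)$ form a Lipschitz image of a subset of $\mathbb{R}^{n+1+m}$.
\end{lemma}
\begin{proof}
Choose $Q$ with $Q^2/2>(N+\eta+2)Q+4N+2$ and $Q>0$. Put
\begin{align*}
&C_0=A+N+Q+1,\qquad C_1=1+2(C_0+1)/\rho_*,\\
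&C_2=C_0+2\rho_*C_1 .
\end{align*}
Below, $\epsilon_N\le1$ is chosen small in terms of $C_2$ and $q$. Then $\delta_N$ is chosen small in terms of all the data. Note that $\mu_x\ge K_x\delta_N^{-q}$.

Take two such solutions $z,\tilde z$. Write $\Delta$ for their differences, and put $Y=\Delta y$ and $W=\Delta w$. We claim that
\begin{align}\label{eq:cone0}
\max\{\|W-Y\|,|\Delta\rho|,|\Delta b|,\|\Delta\chi\|\}<\|Y\|/4
\end{align}
is impossible at $t_0$. Suppose it holds. Let $\vartheta$ be the angle between $Y$ and $W$, and let $S=\|W\|/\|Y\|$ and $g=\|y\|+H^q$. We show that the inequalities
\begin{align}\label{eq:cone}
&W\ne0,\quad\cos\vartheta>\tfrac12,\quad gS<Q,\quad|\Delta b|<C_1\|Y\|,\notag\\
&|\Delta\rho|<\|Y\|,\qquad\|\Delta\chi\|<(2L+1)\|Y\|,
\end{align}
which are true at $t_0$, persist while both solutions exist.

As long as they hold, $\frac d{dt}\|Y\|\ge\|W\|/2$. By \eqref{eq:H},
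\begin{align*}
\Delta\phi+\rho\Delta b=\Delta G-\tilde b\Delta\rho+\tilde w^\top Y+y^\top W+\tfrac\alpha2(y+\tilde y)^\top Y.
\end{align*}
Hence $|\Delta\phi+\rho\Delta b|\le C_0\|Y\|$, and
\begin{align}\label{eq:dphi}
|\Delta\phi|\le C_2\|Y\|\le C_2\epsilon_N(\phi+\tilde\phi).
\end{align}
So $\tilde\phi/\phi$ is close to one, and $\Delta\mu_x=-k\Delta\phi$ with $\mu_x/\phi\le k\le2q\mu_x/\phi$. From $\dot W=\tilde\mu_xY-ky\Delta\phi+\Delta F_2$ and $\|y\|\le\epsilon_N\phi$, we obtain
\begin{align}\label{eq:W}
\|\dot W-\mu_xY\|\le\tfrac14\mu_x\|Y\|+L\|W\|.
\end{align}
We now check that no inequality in \eqref{eq:cone} can be the first to fail.

\emph{The angle.} By \eqref{eq:W}, $\frac d{dt}\|W\|\ge-L\|W\|$, so $W$ does not vanish. Also
\begin{align*}
\frac{d}{dt}\cos\vartheta\ge\Big(S+\frac{\mu_x}{S}\Big)\sin^2\vartheta-\frac{\mu_x}{4S}-L .
\end{align*}
This is positive when $\cos\vartheta$ is near $1/2$, because $\mu_x$ is large.

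\emph{The product $gS$.} We have $\dot S\le2\mu_x+LS-S^2/2$. By \eqref{eq:H} and \eqref{eq:t1}, $\dot H$ is bounded independently of small $\delta_N$. Hence $\dot g\le N+\eta+1$, $\mu_xg^2\le2N+1$ and $Lg\le1$. It follows that
\begin{align*}
g\frac{d}{dt}(gS)\le(N+\eta+2)gS+4N+2-\tfrac12(gS)^2,
\end{align*}
which is negative when $gS$ is near $Q$.

\emph{The difference $\Delta b$.} We have
\begin{align*}
\frac{d}{dt}\Delta b=\Delta\mu_v+\rho k\Delta\phi-\tilde\mu_x\Delta\rho+\Delta F_1 .
\end{align*}
The first term has the sign of $-\Delta b$. Since $S<QH^{-q}\le Q\mu_x/K_x$ and $k\ge\mu_x/\delta_N$, the last two terms together are at most $\rho k\|Y\|$ in absolute value. Thus
\begin{align*}
\frac{d}{dt}|\Delta b|\le\rho k\big((C_0+1)\|Y\|-\rho|\Delta b|\big).
\end{align*}
This is negative when $|\Delta b|$ is near $C_1\|Y\|$, while $\|Y\|$ increases.

\emph{The remaining differences.} Integration over a time of at most $\delta_N$ gives $|\Delta\rho|\le(\frac14+C_1\delta_N)\|Y\|$. Since $\int\|W\|\le2\|Y\|$, it also gives $\|\Delta\chi\|\le(\frac14+2L+C\delta_N)\|Y\|$.

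So \eqref{eq:cone} persists, and $\|Y\|\ge\|Y(t_0)\|>0$. At the earlier of the two failure times, one of $\phi,\tilde\phi$ tends to zero. By \eqref{eq:dphi}, both do, and $Y\to0$. This contradiction proves the claim.

The open cone \eqref{eq:cone0} contains all nonzero vectors of the $(n-1)$-dimensional subspace $U=\{W=Y,\ \Delta\rho=\Delta b=0,\ \Delta\chi=0\}$. Hence the orthogonal projection onto $U^\perp$, restricted to the set of values $z(t_0)$, has a Lipschitz inverse.
\end{proof}

Now fix a failing solution. By Theorem \ref{thm:where}, $\mu_x\to\infty$ and
\begin{align*}
\dot\phi=\|r\|^2\mu_x-\rho\mu_v+O(1),\qquad\dot b=\mu_v-\rho\mu_x+O(1).
\end{align*}
If $\phi\le\theta b/2$, then $\mu_v\le\rho_*\mu_x/2$, and so $\dot\phi>0>\dot b$ near $T$. The region $\phi\le\theta b/2$ therefore cannot be entered near $T$. The solution cannot remain in it either, since $\phi\to0$. Hence, near $T$,
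\begin{align}\label{eq:ratio}
H\le C_\theta\phi,\qquad C_\theta=1+3\rho_*/\theta .
\end{align}

Let $M\ge1$ bound $\|w\|$, $\|\dot y\|$ and $|\dot\rho|$ near $T$, and let $\omega=\limsup_{t,t'\to T}\|w(t)-w(t')\|$. Take $t_1$ near $T$ with $y_1=y(t_1)\ne0$. During the next $\|y_1\|/(2M)$ units of time, $\|y-y_1\|\le\|y_1\|/2$, so this interval ends before $T$. On it, \eqref{eq:H} gives $\phi\le H\le H(t_1)+C_M\|y_1\|$, where $C_M$ depends only on $M$ and $A$. Integrating the component of $\dot w$ along $y_1$ over this interval yields
\begin{align}\label{eq:kick}
\limsup_{t\to T}\frac{K_x\|y\|^2}{(H+C_M\|y\|)^q}\le4M\omega .
\end{align}

\textbf{Case 1:} $q>2$, or $q=2$ and $\omega=0$. Then \eqref{eq:kick} gives $\|y\|/H\to0$. By \eqref{eq:ratio} and \eqref{eq:kick}, $\|y\|/\phi\to0$ and $\mu_x\|y\|^2$ is bounded. So \eqref{eq:t1} and \eqref{eq:t2} hold near $T$ for some integer $N$. This covers (a). It also covers (b): Lemma \ref{lm:w} applies with $w_o=\dot y_o(T^-)$ and every $\eta'>0$, so $w$ converges.

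\textbf{Case 2:} condition (c) holds and $\omega>0$. By Lemma \ref{lm:w}, $\limsup\|w\|\le\eta$. So $\omega\le2\eta$, and we may take $M=2\eta+V+1$. Since $K_x\ge K_v$, we have $C_\theta\le1+3\sqrt{\rho_*}$. If $K_x>32M\eta C_M^2$, then \eqref{eq:kick} gives $C_M\|y\|\le H$ near $T$, and then
\begin{align*}
\limsup_{t\to T}\mu_x\|y\|^2\le32M\eta C_\theta^2 .
\end{align*}
Thus \eqref{eq:t1} holds near $T$ with an integer $N$ that depends only on $\eta,V,\alpha,R$. Finally, $\|y\|^2/\phi^2\le N/K_x$. So \eqref{eq:t2} holds near $T$ if we take $K^*>\max\{32M\eta C_M^2,N/\epsilon_N^2\}$.

\textbf{Conclusion:} Every failing solution satisfies the hypotheses of Lemma \ref{lm:cone} for some integer $N$ and rational $t_0$. The backward flow from time $t_0$ to time $0$ is locally Lipschitz on its open domain. The countable union over $(N,t_0)$ proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:open}}\label{app:open}
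We construct one failing solution together with its obstacle path. We then show that, for this fixed path, the solution attracts its neighbors.

The construction uses a speed $\nu>0$ and a number $\epsilon\in(0,1)$, which depends only on $q$ and is fixed in Step 2. It proceeds in stages $j\ge j_0$ with time scales $\ell=\ell_j=j^{-3}$. Put $\sigma=\theta/(\theta+\rho_*)$, $K=K_x\sigma^{-q}$ and
\begin{align}\label{eq:scales}
h_\ell=\Big(\frac{qK\nu^2\ell^3}{\epsilon}\Big)^{\frac1{q+1}},\qquad\kappa=\frac{h_\ell}{\nu^2\ell},\qquad\lambda=\frac{\epsilon\kappa}{q}.
\end{align}
In Steps 1--4, the constants $c,C$ and those in $O(\kappa)$ and $O(\sqrt\kappa)$ depend only on $q$. The symbol $o(1)$ refers to $j_0\to\infty$, uniformly over the stages, with all other parameters fixed. We assume $\kappa\le\kappa_0$ for a small $\kappa_0$ that depends only on $q$, and we verify this in Step 6.

\textbf{Step 1: the nominal solution.} We prescribe $y=\nu\ell\hat y$ and $\phi=\sigma h_\ell\hat h$ as continuous functions of the scaled time $s=t/\ell$. They are built from three kinds of moves, with $s$ counted from the start of each move.
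\begin{itemize}
\item A \emph{ramp} has length one. On it $\hat y=0$, and $\hat h$ goes affinely from $h_{\ell_{j-1}}/h_{\ell_j}=1+o(1)$ to $1$.
\item A \emph{coast} has any length. On it $\hat y=0$ and $\hat h=1$.
\item A \emph{vibration} has length one. On it
\begin{align*}
\hat h=\big(1+\tfrac12\sin2\pi s\big)^{-1},\qquad\hat y=\hat h^q\sin2\pi s .
\end{align*}
\end{itemize}
Then $\ell^2\mu_x=\lambda\hat h^{-q}$. Let $w$ solve $\dot w=\mu_xy$ from the value $w_0=\epsilon\nu$. It returns to $w_0$ after every move, and $w/w_0=1+O(\kappa)$.

Let $\rho$ be the root of \eqref{eq:H} near $\rho_*$, regarded as a function of $\phi,y,w$ and small $b$. Let $b$ solve $\dot b=\mu_v-\rho\mu_x$, starting from a value in $[\phi/(2\theta),2\phi/\theta]$ at which $\dot b=0$. Such a value exists by the intermediate value theorem. Differentiating \eqref{eq:H} gives
\begin{align}\label{eq:rhodot}
(G'(\rho)-b)\dot\rho=\dot\phi+\rho\dot b-\tfrac{d}{dt}\big(yw+\tfrac\alpha2y^2\big),
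\end{align}
where $|\dot\phi|\le C\sigma\nu^2$ and the last term is bounded by $C\nu^2+o(1)$.

Put $k_x=q\mu_x/\phi$ and $k_v=q\mu_v/b$. As long as $|\dot b|\le1+\sup|\dot\phi|/\theta$, we have $b=o(1)$, $\rho=\rho_*+o(1)$ and $\mu_v/\mu_x=\rho_*+o(1)$. Hence
\begin{align}\label{eq:bal}
\phi/b=\theta+o(1),\qquad k_v/k_x=\rho_*\theta+o(1).
\end{align}
Moreover $\dot\rho$ is bounded, so
\begin{align*}
\ddot b=-k_v\dot b+\rho k_x\dot\phi-\mu_x\dot\rho=-k_v\big(\dot b-\dot\phi/\theta+o(1)\big).
\end{align*}
Therefore $|\dot b|\le\sup|\dot\phi|/\theta+o(1)$, and these estimates hold throughout. Since $\sigma(1+\rho_*/\theta)=1$, \eqref{eq:rhodot} gives $|\dot\rho|\le C\nu^2/A+o(1)$.

Define $x$ by $\dot x=v$, and put $x_o=x-r$. The result is a solution of \eqref{eq:sys} for an obstacle path with
\begin{align}\label{eq:obspeed}
\|\dot x_o\|\le V+C(\nu+\nu^2/A)+o(1).
\end{align}

\textbf{Step 2: the variational equation.} With the path held fixed, variations satisfy
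\begin{align*}
&\delta\dot\rho=-\delta b,\qquad\delta\dot b=-k_v\delta b+\rho k_x\delta\phi-\mu_x\delta\rho,\\
&\delta\dot y=\delta w,\qquad\ \,\delta\dot w=\mu_x\delta y-yk_x\delta\phi .
\end{align*}
Here $\delta\phi=w_0E-\rho\,\delta b$, where
\begin{align*}
w_0E=(G'(\rho)-b)\delta\rho+(w+\alpha y)\delta y+y\,\delta w .
\end{align*}
Introduce $\tau=\ell A(1-\sigma)/\rho_*$ and the variables
\begin{align*}
\xi=\frac{A\,\delta\rho}{w_0},\quad Y=\delta y,\quad W=\frac{\ell\,\delta w}{\epsilon},\quad\beta=\frac{\rho_*\,\delta b}{(1-\sigma)w_0}.
\end{align*}
With a prime for $d/ds$, \eqref{eq:scales} and \eqref{eq:bal} give
\begin{align}\label{eq:var}
\xi'&=-\tau\beta,\qquad Y'=\epsilon W,\notag\\
W'&=\frac{\kappa Y}{q\hat h^{q}}-\frac{\epsilon\hat y}{\sigma\hat h^{q+1}}\big(E-(1-\sigma+o(1))\beta\big),\notag\\
\beta'&=-\Gamma\big(\beta-(1+o(1))E-o(1)\xi\big),\notag\\
E&=(1+o(1))\xi+(w/w_0+o(1))Y+\hat yW,
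\end{align}
where $\Gamma=\ell(k_v+\rho^2k_x)$ is of order $\ell^{-2}$.

Thus $\beta$ is a fast stable variable. On a move of length one with bounded initial data, the maximum principle for $\beta$ and Gronwall's inequality bound all variables uniformly. So $\xi,Y,W$ are uniformly Lipschitz, and $\beta-E=o(1)$ outside a vanishing initial layer.

Put $\zeta=\xi+Y$. On a vibration, up to errors $O(\kappa)+o(1)$ in the transition matrix, $(\zeta,W)$ therefore follows
\begin{align*}
\zeta'=\epsilon W,\qquad W'=-\epsilon\hat y\hat h^{-q-1}(\zeta+\hat yW).
\end{align*}
The mean of $\hat y\hat h^{-q-1}$ is $1/4$. The mean $\bar c$ of $\hat y^2\hat h^{-q-1}=\hat h^{q-1}\sin^22\pi s$ lies in $(0,1)$, because $\hat h\le2$ and $1\le q\le2$. The monodromy matrix of this system is
\begin{align*}
P=I+\epsilon\begin{bmatrix}0&1\\-1/4&-\bar c\end{bmatrix}+O(\epsilon^2).
\end{align*}
Fix $\epsilon$ so small that the eigenvalues of $P$ are nonreal and have modulus less than one.

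Let $Z=\col(\zeta,W,\beta)$ and $X=\col(\xi,Z)$. Let $\mathcal M$ be the linear map that applies $P$ to $(\zeta,W)$ and sets $\beta$ equal to the new value of $\zeta$. Choose a norm $|\cdot|$ on $\mathbb{R}^3$ in which $\mathcal M$ has norm $\gamma<1$. Over one vibration,
\begin{align}\label{eq:block}
|Z^+-\mathcal MZ|&\le(C\kappa+o(1))(|\xi|+|Z|),\notag\\
|\xi^+-\xi|&\le C\tau(|\xi|+|Z|).
\end{align}
Over a ramp, the second estimate holds as well, and $|Z^+|\le C(|\xi|+|Z|)$. On a coast, $w=w_0$ and $Y''=\lambda Y$ exactly.

\textbf{Step 3: one stage.} A stage consists of a ramp followed by the four parts below. Their lengths are chosen by means of the solution $X_*$ of \eqref{eq:var} that has $\xi_*=1$ and $Z_*=0$ at the end of the ramp.

\emph{(1) Copy the error.} Perform $N=\lceil\ell^{-1/2}\rceil$ vibrations. Since $N\tau=o(1)$, \eqref{eq:block} gives $\xi_*=1+o(1)$ and $Z_*=O(\kappa)+o(1)$. In particular, $Y_*$ is close to $-1$.

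\emph{(2) Displace it.} Coast until $|Y_*+1|=1/2$. Up to that moment $Y_*''\le-\lambda/2$, so the coast has length at most $4/\sqrt\lambda$. In real time this is $4/\sqrt{\mu_x}=O(\ell^{3/4})$. Hence $\xi_*=1+o(1)$ and $|\beta_*|\le C$ throughout. Since $\epsilon^2W_*^2-\lambda Y_*^2$ is conserved, we end with
\begin{align*}
(\zeta_*,W_*)=(\pm\tfrac12,0)+O(\sqrt\kappa)+o(1).
\end{align*}

\emph{(3) Set the sign.} Because $P$ has nonreal eigenvalues, there are integers $n_\pm\ge1$, depending only on $q$, such that the second entry of $P^{n_\pm}\col(\pm\frac12,0)$ is positive. Perform that many vibrations. For small $\kappa_0$ we end with $W_*\ge c$, $|Z_*|\le C$ and $\xi_*=1+o(1)$.

\emph{(4) Cancel the error.} Coast until the first time $S$ at which $\xi_*=0$. We show that $S$ exists and estimate the final state. Solving $Y_*''=\lambda Y_*$ gives
\begin{align}\label{eq:cosh}
Y_*'\ge c\cosh(\sqrt\lambda\,s)
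\end{align}
for small $\kappa_0$. So $Y_*\ge1$ from some time $s_1\le C$ on. For $s>s_1$, the function $g=Y_*'/Y_*$ satisfies $g'=\lambda-g^2$, whence
\begin{align}\label{eq:ric}
0<g\le\min\{C,\ \sqrt\lambda+(s-s_1)^{-1}\}.
\end{align}
Since $\Gamma$ is large, comparison in \eqref{eq:var} gives $Y_*/2-C\le\beta_*\le2Y_*+C$ for $s\ge s_1$, as long as $|\xi_*|\le2$. Also, $Y_*$ grows at least linearly and $\xi_*'=-\tau\beta_*$. It follows that $\xi_*$ stays below $2$, that $S\le C\tau^{-1/2}$, and that $\tau\int_{s_1}^SY_*\,ds\le3$. Moreover $S\to\infty$ as $j_0\to\infty$, because $\xi_*$ changes by $o(1)$ on bounded intervals.

Let $J=\min\{\lambda^{-1/2},(S-s_1)/2\}$. By \eqref{eq:ric}, $g\le2/J$ on $[S-J,S]$. Hence $\int_{s_1}^SY_*\,ds\ge cJY_*(S)$, and at the end of the stage
\begin{align}\label{eq:end}
\xi_*=0,\qquad\tau|Z_*|\le C\tau Y_*\le C/J\le C\sqrt\kappa+o(1).
\end{align}

The stage lasts $O(\ell_j^{1/2})=O(j^{-3/2})$ in real time. So the stages fill a finite interval, at whose end the nominal solution fails. We keep the obstacle at rest afterwards.

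\textbf{Step 4: every stage is a contraction.} First, the transition matrix of \eqref{eq:var} between any two instants of a stage has norm at most $\ell^{-C}$. On the ramp and in parts (1) and (3) it is bounded, by Step 2 and $N\tau=o(1)$. On a coast of length $S$, $(Y,W)$ grows by a factor of at most $C(1+S)\cosh(\sqrt\lambda S)$. The hyperbolic cosine is bounded in part (2), and is at most $C/\tau$ in part (4) by \eqref{eq:cosh}--\eqref{eq:end}. Since $\tau S=o(1)$ in both parts, $\xi$ and $\beta$ are bounded by a constant times the sum of their initial sizes and $\sup|Y|$.

Now put $\|X\|_j=|\xi|+\tau|Z|$. The change from the variables of stage $j-1$ to those of stage $j$, followed by the ramp, multiplies this norm by at most $C$. Let $X$ be any solution, and let $X(i)$ be its value after $i$ vibrations of part (1). By \eqref{eq:block},
\begin{align*}
\sum_{i\le N}|Z(i)|\le C\big(|Z(0)|+N\max_{i\le N}|\xi(i)|\big).
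\end{align*}
Inserting this into the second line of \eqref{eq:block} and using $N\tau=o(1)$ gives $\max_i|\xi(i)|\le C\|X(0)\|_j$.

Write $X=c_XX_*+\tilde X$, where $c_X=\xi(N)/\xi_*(N)$. Then $|c_X|\le C\|X(0)\|_j$, $\tilde\xi(N)=0$ and $\tilde Z(0)=Z(0)$. By \eqref{eq:block}, for small $\kappa_0$ a vibration maps the cone $\{|Z|\le|\xi|\}$ into itself. Outside that cone, $|Z^+|\le\gamma_1|Z|$ with $\gamma_1=(1+\gamma)/2$. If $\tilde X$ ever lies in the cone, then $\tilde X(N)=0$. In either case, $|\tilde Z(N)|\le\gamma_1^N|Z(0)|$.

The factor $\gamma_1^N$ is smaller than any power of $\ell$, so the rest of the stage leaves $\tilde X$ negligible. By \eqref{eq:end}, the whole stage multiplies the norm by at most $C\sqrt\kappa+o(1)$. This is at most $1/2$ when $\kappa_0$ is small and $j_0$ is large.

\textbf{Step 5: nonlinear attraction.} We use the standard argument for nonuniform contractions \cite{barreira}. Fix a large $j_0$. Constants may now depend on all parameters. By Step 4, there is an exponent $a$ such that the transition matrix in the original variables, from any instant of stage $i$ to any later instant of stage $j\ge i$, has norm at most $Cj^a2^{i-j}$. The nominal margins in stage $j$ are at least a negative power of $j$. After enlarging $a$, the second state derivatives of the vector field are therefore at most $Cj^a$ within distance $cj^{-a}$ of the nominal solution.

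Let $\Delta z$ be the deviation of another solution, of initial size at most $\delta^2$. As long as $\|\Delta z\|\le\delta(2/3)^i$ in each stage $i$ so far, variation of constants gives, in stage $j$,
\begin{align*}
\|\Delta z\|\le Cj^{2a}2^{-j}\delta^2\Big(1+\sum_{i\le j}(8/9)^i\Big)\le\frac{\delta}{2}\Big(\frac23\Big)^j
\end{align*}
for small $\delta$. So this bound holds in all stages. The deviation is exponentially small in $j$, while the nominal margins decay like a power of $j$. Hence every such solution exists throughout the stages and fails at the same time as the nominal one. Its input is unbounded, because the nominal force $\mu_xy$ reaches $\nu\lambda/\ell$, a constant multiple of $\ell^{3/(q+1)-2}$.

\textbf{Step 6: start from rest and choice of parameters.} For fixed $v$, the map $r\mapsto\mu_xr$ is a diffeomorphism from $\{\phi>0\}$ onto $\mathbb{R}^2\setminus\{0\}$. Indeed, it preserves rays. Along each ray, $\|r\|\phi^{-q}$ decreases from $\infty$ to $0$ with nonzero derivative, because $r^\top\nabla_r\phi>\phi$ and $q\ge1$.

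Let $v(t)$ move smoothly along the segment from $0$ to the velocity at which stage $j_0$ starts, with $\dot v=0$ at both ends. Define $r(t)$ by $\mu_xr=\dot v-\mu_ve$. If the motion is slow enough, this is well defined and $\dot r$ is arbitrarily small. Then $\dot x_o=v-\dot r$ satisfies \eqref{eq:obspeed}. This motion ends at the initial state of stage $j_0$, since $\dot v=0$ there. We place it before the stages. By continuous dependence, a neighborhood of its initial state flows into the neighborhood of Step 5. That initial state has $v=0$ and $\phi>0$, so $\|r\|>R$.

It remains to ensure $\kappa\le\kappa_0$ and $\|\dot x_o\|\le\eta$. If $q<2$, choose $\nu$ so small that $V+C(\nu+\nu^2/A)<\eta$, with $C$ from \eqref{eq:obspeed}. Then $\kappa=o(1)$ by \eqref{eq:scales}. If $q=2$, then $K=\Lambda^2$ and $\kappa=(2K/\epsilon)^{1/3}\nu^{-4/3}$. So $\kappa=\kappa_0$ when $\nu$ is a suitable absolute multiple of $\sqrt\Lambda$, and \eqref{eq:obspeed} gives condition \eqref{eq:speed}. \hfill$\blacksquare$

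\end{document}
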